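\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LMP}{L^{\mathrm{MP}}}
\newcommand{\uh}{\underline{h}}

\title{\textbf{The Sharp Breakdown Frontier under $c$-Dependence\\ and Partial Rank Invariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masten and Poirier (2020) bound the proportion of units who benefit from a binary treatment when latent propensity scores may differ from the observed one by $c$ and rank invariance may fail in a mixture component of weight $t$. They state that their bounds are sharp, and they build a breakdown frontier on them. We derive the sharp lower bound in their model, for continuously distributed outcomes, discrete or no covariates, and $c$ smaller than both treatment probabilities. Their lower bound is sharp for every distribution of the data if and only if $t+2c\le 1$. Above this line the sharp bound is an explicit minimum over two scalars, and attaining it can require marginal distributions other than the worst-case ones. It exceeds their bound by at most $(t+2c-1)/2$, and this amount is attained. We give examples in which the conclusion that at least half of the population benefits holds at every $(c,t)$, while their frontier leaves it undecided on arbitrarily close to half of the assumption space. No example can lose more.
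\end{abstract}

\section{Introduction}\label{sec:intro}

A breakdown frontier separates the assumptions that support a conclusion from those that do not. This reading requires sharp bounds. If the bounds are merely valid, a conclusion may survive well past the point at which it is reported to break down. Sharpness is delicate when two assumptions are relaxed together, since the worst case for one may rule out the worst case for the other.

We study this issue in the model for which Masten and Poirier (2020), henceforth MP, developed breakdown frontiers. The parameter is $\Prob(Y_1>Y_0)$, the proportion who benefit from a binary treatment $X$. One sensitivity parameter, $c$, limits how far $\Prob(X=1\mid Y_x)$ can be from $\Prob(X=1)$. The other, $t$, is the weight of a mixture component in which the ranks of $Y_1$ and $Y_0$ may differ. MP take the worst-case marginal distributions allowed by $c$ and join them with the worst-case copula allowed by $t$. Their theorem 1 (in the numbering of the arXiv version) states that the result is sharp.

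\subsection*{An example}

Let $\Prob(X=1)=1/2$. Let the observed outcome be uniform on $[0,2]$ among the untreated and uniform on $[1,3]$ among the treated. For any $c<1/2$ the model implies $Y_1\ge1$ and $Y_0\le2$. Every untreated unit with an outcome below 1 therefore benefits, and so does every treated unit with an outcome above 2. Hence $\Prob(Y_1>Y_0)\ge1/2$ for all $t$. Yet MP's lower bound at $t=1$ is $1/(2+4c)$. Their frontier says that, without rank invariance, any confounding overturns the conclusion that at least half benefit. In fact no $c<1/2$ does.

At $t=1$ the correct bound is available from Masten, Poirier, and Ren (2025), who leave the copula unrestricted. A frontier needs the bound at every $t$. As far as we know, it has not been derived for $c>0$ and $0<t<1$.

\subsection*{Results}

We assume that outcomes are continuously distributed and, as MP do, that $c$ is smaller than both treatment probabilities. We work within one cell of a discrete covariate. There are three main results.
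\begin{enumerate}
\item If $t+2c\le1$, MP's lower bound is sharp (theorem \ref{thm:below}).
\item If $t+2c>1$, we give the sharp lower bound for every distribution of the data (theorem \ref{thm:above}). It is a minimum over the two endpoints of an interval of ranks. A simpler bound, which needs no minimization, is exact when the worst-case quantile treatment effect is positive on a single interval. It is always within $c^2/\min_x\Prob(X=x)$ of the sharp bound (corollary \ref{cor:simple}).
\item The largest possible improvement on MP's bound is exactly $(t+2c-1)_+/2$ (theorem \ref{thm:gap}). Their robust region can therefore omit only points with $t>1-2c$. With equal treatment probabilities these points make up half of the assumption space, and all of them can be omitted at once (proposition \ref{prop:quarters}). Under MP's additional condition that supports are intervals, both extremes can be approached arbitrarily closely.
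\end{enumerate}
The failure does not depend on unequal supports. In a normal location model with a positive shift and equal treatment probabilities, MP's bound is strictly too low at every point above the line (proposition \ref{prop:normal}).

\subsection*{Why the line is $t+2c=1$}

Call the rank invariant units \emph{stayers} and the others \emph{movers}. The worst-case marginals require the probability of treatment to jump by $2c$ at the median of each potential outcome. Stayers have mass $1-t$, so they can produce a jump of at most $1-t$. If $1-t\ge2c$ they can produce all of it. Movers can then be assigned at random and given any copula. If $1-t<2c$, some of the jump must come from movers. Treated and untreated movers then occupy different ranks, and a mover's two potential outcomes must belong to the same treatment group. MP's sharpness argument does not account for this constraint.

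Section \ref{sec:model} states the results and section \ref{sec:examples} gives the examples. Appendix \ref{sec:lit} discusses earlier work. Proofs are in appendix \ref{sec:proofs}.

\section{Model and identification}\label{sec:model}

\subsection*{Setup}

We know the distribution of $(Y,X)$, where $X\in\{0,1\}$ and $Y=XY_1+(1-X)Y_0$. Write $p_x=\Prob(X=x)$, and write $|\cdot|$ for Lebesgue measure.

\begin{assumption}\label{A1}
For $x\in\{0,1\}$, $p_x>0$ and the cdf of $Y\mid X=x$ is continuous.
\end{assumption}

\subsection*{Identifying assumptions}

Fix $t\in[0,1]$ and constants $a_x\in(0,p_x]$.

\begin{assumption}\label{A2}\hfill
\begin{enumerate}
\item $\Prob(X=x'\mid Y_x)\ge a_{x'}$ almost surely, for all $x,x'\in\{0,1\}$.
\item The copula of $(Y_1,Y_0)$ is $(1-t)\min\{u_1,u_0\}+tH(u_1,u_0)$ for some copula $H$.
\end{enumerate}
\end{assumption}

With $a_x=p_x-c$, the first part is MP's \emph{$c$-dependence}. Other choices give the marginal sensitivity model of Tan (2006). The second part is MP's $(1-t)$-percent rank invariance. We use the abbreviations
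\[
s=1-t,\qquad \gamma=1-a_0-a_1,\qquad \delta=t-a_0-a_1=\gamma-s,\qquad \kappa=\frac{p_0-a_0}{\gamma},
\]
with $\kappa=1/2$ if $\gamma=0$. Under $c$-dependence, $\gamma=2c$, $\delta=t+2c-1$ and $\kappa=1/2$.

A distribution of $(Y_1,Y_0,X)$ is \emph{compatible} if it satisfies \ref{A2} and generates the known distribution of $(Y,X)$. Our object is
\[
L^*=\inf\{\Prob(Y_1>Y_0):\text{the distribution is compatible}\}.
\]

Under \ref{A2}, the laws of $Y_x$, $Y_x\mid X=0$ and $Y_x\mid X=1$ have the same null sets. This has two consequences. First, if the cdf of each $Y\mid X=x$ is strictly increasing on an interval support, then every compatible distribution satisfies MP's support assumptions, so the model is exactly theirs. Second, applying the cdf of $Y$ to both potential outcomes is almost surely invertible and preserves their order. We may and do take $Y$ to be uniform on $[0,1]$. The data are then described by
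\[
G_x(y)=\Prob(Y\le y,X=x),\qquad G_0(y)+G_1(y)=y.
\]

Several other bounds reduce to $L^*$. With a discrete covariate, \ref{A2} is imposed cell by cell, and the sharp bound is the average of the cell bounds. For $\Prob(Y_1-Y_0>z)$, add $z$ to the untreated outcomes before normalizing. The supremum of $\Prob(Y_1>Y_0)$ is $1-\inf_{\varepsilon>0}\inf\Prob\big((-Y_1)-(-Y_0)>-\varepsilon\big)$, and the inner infimum is again of our form.

\subsection*{The bound of Masten and Poirier}

The least probability that a unit is treated and has rank below $u$ is
\[
E(u)=a_1u+\gamma(u-\kappa)_+ .
\]
Inverting $E(u)$ and $u-E(u)$ gives the worst-case marginals of Masten and Poirier (2018). In terms of
\[
d_1(y)=\kappa-\frac{G_1(y)}{a_1},\qquad d_0(y)=1-\kappa-\frac{p_0-G_0(y)}{a_0},
\]
they are
\[
\overline F_1=\min\Big\{\kappa-d_1,\ 1-\frac{p_1-G_1}{1-a_0}\Big\},\qquad
\underline F_0=\max\Big\{\frac{G_0}{1-a_1},\ \kappa+d_0\Big\}.
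\]
Let
\[
\B=\{u:G_1(u)<E(u)\},\qquad M=\max_y\{\underline F_0(y)-\overline F_1(y)\}.
\]
Up to countably many points, the open set $\B\subseteq(0,1)$ is the set of ranks at which the worst-case quantile treatment effect is positive (lemma \ref{lem:ranks}). The number $M$ is the Makarov (1982) bound at the worst-case marginals. MP's lower bound on $\Prob(Y_1>Y_0)$ is
\[
\LMP=s|\B|+tM .
\]

\subsection*{The sharp bound}

\begin{theorem}[On or below the line]\label{thm:below}
Suppose \ref{A1} holds. Then $L^*\ge\LMP$. If $\delta\le0$, then $L^*=\LMP$ and the infimum is attained.
\end{theorem}

Now let $\delta>0$. Define
\[
\psi_0(y)=y-\kappa+d_1(y),\qquad \psi_1(y)=\kappa-y+d_0(y),\qquad S_x=\max_y\psi_x(y),
\]
\[
D=\max_y\{y+td_1(y)\}+\max_y\{td_0(y)-y\},
\]
\begin{equation}\label{eq:uh}
\uh=\max\Big\{\frac{S_0}{1-a_1},\ \frac{S_1}{1-a_0},\ \frac Dt,\ \frac{S_0+S_1}{2-t}\Big\}.
\end{equation}
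Each term of \eqref{eq:uh} is a lower bound on the fraction $h$ of movers who benefit. The first two are already contained in $M$. The third compares two thresholds $y\le y'$ where Makarov's bound uses one. A unit with $Y_1>y$ and $Y_0\le y'$ either benefits or has its observed outcome in $(y,y']$, and the data tell us how many units are observed there. For the fourth, a mass of at least $\psi_x(y)$ has $X=x$ and $Y_0\le y<Y_1$. Stayers can account for at most $sh$ of it, so $th\ge S_0+S_1-2sh$.

To give stayers that large a role, the marginals must be moved away from their worst case. This can make stayers benefit at ranks outside $\B$. The sharp bound weighs that cost against the saving on movers. Call an interval $J=(u_-,u_+)$ \emph{admissible} if $0\le u_-\le\kappa\le u_+\le1$ and neither endpoint lies in $\B$. The empty interval, $u_-=u_+=\kappa$, is admissible when $\kappa\notin\B$. For admissible $J$ let
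\begin{align*}
k_0(J)&=\frac1{1-a_1}\max\Big\{(t-a_1)\max_{y\le u_-}\psi_0(y),\ \ (t-a_1)\max_{y\le u_+}\psi_0(y)-s\gamma(u_+-\kappa)\Big\},\\
k_1(J)&=\frac1{1-a_0}\max\Big\{(t-a_0)\max_{y\ge u_+}\psi_1(y),\ \ (t-a_0)\max_{y\ge u_-}\psi_1(y)-s\gamma(\kappa-u_-)\Big\},\\
h(J)&=\max\Big\{\uh,\ \ S_0+k_1(J),\ \ S_1+k_0(J),\ \ \frac{k_0(J)+k_1(J)}t\Big\}.
\end{align*}

\begin{theorem}[Above the line]\label{thm:above}
Suppose \ref{A1} holds and $\delta>0$. Then
\[
L^*=\min_{J\text{ admissible}}\big\{s|\B\cup J|+t\,h(J)\big\},
\]
and some compatible distribution attains this value.
\end{theorem}

The attaining distribution has the worst-case quantile functions outside $J$. The next result shows that the minimization can often be skipped.

\begin{corollary}\label{cor:simple}
Suppose \ref{A1} holds and $\delta>0$. Let $\underline L=s|\B|+t\uh$. Then
\[
\LMP\le\underline L\le L^*\le\underline L+\frac{s\delta}{1-\max\{a_0,a_1\}} .
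\]
Under $c$-dependence the last term is at most $c^2/(c+\min\{p_0,p_1\})$. If $\B$ is an interval, then $L^*=\underline L$.
\end{corollary}

We can now say exactly how much MP's bound can be improved.

\begin{theorem}[Size of the improvement]\label{thm:gap}
Consider $c$-dependence with $0\le c<\min\{p_0,p_1\}$.
\begin{enumerate}
\item Under \ref{A1}, $\ L^*-\LMP\le(t+2c-1)_+\min\{M,1-M\}$.
\item For every such $p_1$ and $c$, every $t$, and every $m\in(0,1)$, some distribution satisfying \ref{A1} has $M=m$ and gives equality. The same gap is approached by distributions for which both conditional densities of $Y$ are bounded and bounded away from zero on $[0,1]$.
\end{enumerate}
\end{theorem}

\subsection*{Breakdown frontiers}

Consider $c$-dependence and the conclusion $\Prob(Y_1>Y_0)\ge\pi$. The sharp robust region is $\{(c,t):L^*\ge\pi\}$, and MP's is $\{(c,t):\LMP\ge\pi\}$. Fix $c<\min\{p_0,p_1\}$ such that the conclusion holds at $t=0$. Let $\mathrm{BF}^*(c)$ and $\mathrm{BF}^{\mathrm{MP}}(c)$ be the suprema of the values of $t$ in the two regions.

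\begin{corollary}\label{cor:BF}
Suppose \ref{A1} holds. If $\mathrm{BF}^{\mathrm{MP}}(c)<1-2c$, then $\mathrm{BF}^*(c)=\mathrm{BF}^{\mathrm{MP}}(c)$. In every case, $0\le\mathrm{BF}^*(c)-\mathrm{BF}^{\mathrm{MP}}(c)\le2c$.
\end{corollary}

MP's region is contained in the sharp one. A valid inner confidence set for their region therefore remains valid, and findings of robustness are unaffected. What needs revisiting is a finding that a conclusion breaks down at some $t>1-2c$. For small $c$ this is a thin strip, but for every $c>0$ it contains the case in which rank invariance is dropped altogether.

\section{Illustrations}\label{sec:examples}

\subsection*{Losing half of the assumption space}

Let $Y$ be uniform on $[0,1]$. Let $\Prob(X=1\mid Y)$ equal $0$, $\theta$, $1-\theta$ and $1$ on the four successive quarters of this interval, where $\theta\in[1/2,1]$. Then $p_1=1/2$, and the assumption space is $(c,t)\in[0,1/2)\times[0,1]$. The case $\theta=1/2$ is the example of section \ref{sec:intro} after normalization.

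\begin{proposition}\label{prop:quarters}
For these distributions, under $c$-dependence with $c<1/2$:
\begin{enumerate}
\item $L^*\ge1/2$ for all $(c,t)$.
\item $\displaystyle\LMP=(1-t)\frac{\theta}{\max\{\theta,\,2\theta-1+2c\}}+\frac t{2+4c}$.
\item If $\theta=1/2$, $c<1/4$ and $t>1-2c$, then $L^*=1-t+t/(4-2t)$. If also $t<1$, no compatible distribution with marginals $\overline F_1$ and $\underline F_0$ attains $L^*$.
\end{enumerate}
\end{proposition}

Take $\pi=1/2$. The sharp robust region is the whole assumption space. At $\theta=1$ we have $\LMP=(2-t)/(2+4c)$, so MP's frontier is exactly the line $t=1-2c$. A single distribution thus attains the upper limit in corollary \ref{cor:BF} for all $c$. For $\theta<1$ the supports are intervals, as MP require, and each point above the line leaves their region as $\theta\uparrow1$.

Part 3 shows that the sharp bound cannot be recovered by keeping the worst-case marginals and optimizing more carefully over the dependence. Table \ref{tab} gives some values.

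\begin{table}[h]
\centering
\caption{Lower bounds on $\Prob(Y_1>Y_0)$ for $\theta=1/2$ and $c=0.2$}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline\hline
$t$ & 0.6 & 0.8 & 0.9 & 1\\ \hline
$\LMP$ & 0.614 & 0.486 & 0.421 & 0.357\\
$L^*$ & 0.614 & 0.533 & 0.509 & 0.500\\
\hline\hline
\end{tabular}
\end{table}

\subsection*{A normal location model}

\begin{proposition}\label{prop:normal}
Let $p_1=1/2$ and $Y\mid X=x\sim N(\mu x,1)$ with $\mu>0$. Under $c$-dependence with $c<1/2$, $L^*>\LMP$ if and only if $t+2c>1$.
\end{proposition}

\section{Conclusion}

\subsection*{Summary}

In the model of section \ref{sec:model}, the worst cases for $c$-dependence and for partial rank invariance can be combined, whatever the data, exactly when $t+2c\le1$. Beyond that line they can conflict. We derived the sharp bound on both sides of the line and found the largest amount by which it can move the breakdown frontier.

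\subsection*{Other relaxations and inference}

We characterized the endpoints of the identified set, which are all that these frontiers use. We did not show that every intermediate value is attained. Like MP, we restricted the probability of treatment given one potential outcome at a time. If it is restricted given both, our lower bounds remain valid, but our constructions need not be feasible and we make no claim of sharpness. We also did not treat $c\ge\min\{p_0,p_1\}$, or estimation of the sharp frontier.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Dorn, J. and K. Guo (2023): ``Sharp sensitivity analysis for inverse propensity weighting via quantile balancing,'' \emph{Journal of the American Statistical Association}, 118, 2645--2657.
\item Fan, Y. and S. S. Park (2010): ``Sharp bounds on the distribution of treatment effects and their statistical inference,'' \emph{Econometric Theory}, 26, 931--951.
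\item Firpo, S. and G. Ridder (2019): ``Partial identification of the treatment effect distribution and its functionals,'' \emph{Journal of Econometrics}, 213, 210--234.
\item Frank, M. J., R. B. Nelsen, and B. Schweizer (1987): ``Best-possible bounds for the distribution of a sum: a problem of Kolmogorov,'' \emph{Probability Theory and Related Fields}, 74, 199--211.
\item Heckman, J. J., J. Smith, and N. Clements (1997): ``Making the most out of programme evaluations and social experiments,'' \emph{Review of Economic Studies}, 64, 487--535.
\item Horowitz, J. L. and C. F. Manski (1995): ``Identification and robustness with contaminated and corrupted data,'' \emph{Econometrica}, 63, 281--302.
\item Kline, P. and A. Santos (2013): ``Sensitivity to missing data assumptions: Theory and an evaluation of the U.S. wage structure,'' \emph{Quantitative Economics}, 4, 231--267.
\item Makarov, G. D. (1982): ``Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed,'' \emph{Theory of Probability and Its Applications}, 26, 803--806.
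\item Masten, M. A. and A. Poirier (2018): ``Identification of treatment effects under conditional partial independence,'' \emph{Econometrica}, 86, 317--351.
\item Masten, M. A. and A. Poirier (2020): ``Inference on breakdown frontiers,'' \emph{Quantitative Economics}, 11, 41--111; arXiv:1705.04765.
\item Masten, M. A., A. Poirier, and M. Ren (2025): ``A general approach to relaxing unconfoundedness,'' arXiv:2501.15400.
\item Picchetti, P. (2026): ``Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence,'' arXiv:2603.25529.
\item Qi, Y. and X. Xiong (2026): ``The missing corner: When sharp causal bounds fail to compose,'' arXiv:2610.08197.
\item R\"uschendorf, L. (1982): ``Random variables with maximum sums,'' \emph{Advances in Applied Probability}, 14, 623--632.
\item Tan, Z. (2006): ``A distributional approach for causal inference using propensity scores,'' \emph{Journal of the American Statistical Association}, 101, 1619--1637.
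\item Zhang, Z. and T. S. Richardson (2024): ``Bounds on the distribution of a sum of two random variables: Revisiting a problem of Kolmogorov with application to individual treatment effects,'' arXiv:2405.08806.
\item Zhao, Q., D. S. Small, and B. B. Bhattacharya (2019): ``Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap,'' \emph{Journal of the Royal Statistical Society B}, 81, 735--761.
\end{list}
\end{small}

\appendix

\section{Related literature}\label{sec:lit}

Identification breakdown points are due to Horowitz and Manski (1995), and inference on them to Kline and Santos (2013). Heckman, Smith, and Clements (1997) examined how the proportion who benefit responds to departures from rank invariance. The model we use, its interpretation as a mixture of two types, and the bound $\LMP$ are MP's. In theorem \ref{thm:below}, our contribution is the treatment assignment that makes their bound attainable.

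The closest later work is Masten, Poirier, and Ren (2025). They allow asymmetric limits on the latent propensity score and obtain sharp bounds on the distribution of treatment effects when the copula is unrestricted. They do so by applying Makarov's bound within each treatment group at the worst-case marginals. That covers our case $t=1$, and we borrow the idea of treating the two groups separately. It does not settle $t<1$. There the copula restriction concerns the pooled population and so links the two groups, and by proposition \ref{prop:quarters} the worst-case marginals may fail to be optimal.

For fixed marginals, the bound on $\Prob(Y_1>Y_0)$ and the coupling that attains it go back to Makarov (1982), R\"uschendorf (1982), and Frank, Nelsen, and Schweizer (1987). Fan and Park (2010) applied the bound to treatment effects. Firpo and Ridder (2019) study its sharpness jointly over thresholds, and Zhang and Richardson (2024) study its attainability and its form for discrete outcomes. The problem here is different, since it arises at one threshold with continuous outcomes.

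Related failures of sharpness occur in other models. Dorn and Guo (2023) sharpened the average effect bounds of Zhao, Small, and Bhattacharya (2019) by imposing omitted constraints. Qi and Xiong (2026) study sharp causal bounds that fail to compose. Picchetti (2026) notes that his instrumental variable breakdown frontiers are conservative where the underlying bounds are not sharp.

\section{Proofs}\label{sec:proofs}

\subsection*{Proofs for section \ref{sec:model}}

The map $(Y_1,Y_0,X)\mapsto(1-Y_0,1-Y_1,1-X)$ preserves the event $\{Y_1>Y_0\}$. It swaps the subscripts 0 and 1 and reflects ranks and outcomes. We use it whenever we appeal to symmetry. Direct calculation gives
\begin{gather}
G_1=a_1(\kappa-d_1),\qquad G_0=(1-a_1)\kappa+a_0d_0,\qquad y-\kappa=a_0d_0-a_1d_1,\label{eq:id1}\\
\psi_0=a_0d_0+(1-a_1)d_1,\qquad\psi_1=a_1d_1+(1-a_0)d_0,\qquad \frac{G_0}{1-a_1}-\frac{G_1}{a_1}=\frac{\psi_0}{1-a_1}.\label{eq:id2}
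\end{gather}
Also $\psi_0(0)=\psi_1(1)=0$. Since $E(u)=\max\{a_1u,\ p_1-(1-a_0)(1-u)\}$, we have $\B=\{\psi_0>0\}\cup\{\psi_1>0\}$. The difference $\underline F_0-\overline F_1$ is a maximum of four expressions, one of which applies only when $\underline F_0\le\kappa\le\overline F_1$. Dropping that one gives
\begin{equation}\label{eq:M}
M=\max\Big\{\frac{S_0}{1-a_1},\ \frac{S_1}{1-a_0},\ \max_y\big(d_0(y)+d_1(y)\big)\Big\}.
\end{equation}

A \emph{rank design} is a joint distribution of ranks $(U_1,U_0)$, a treatment $X$ and a type, with the following properties. Stayers have mass $s$ and $U_1=U_0$. Movers have mass $t$. Each $U_x$ is uniform within each type. Finally, $\Prob(X=1)=p_1$ and $\Prob(X=1\mid U_x)\in[a_1,1-a_0]$. The \emph{density} of a group of units is its mass per unit of rank. Let $E_x(u)=\Prob(U_x\le u,X=1)$, and assign the outcomes
\[
Y_1=\min\{y:G_1(y)\ge E_1(U_1)\},\qquad Y_0=\max\{y:G_0(y)\le U_0-E_0(U_0)\},
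\]
where $y$ ranges over $[0,1]$. A unit \emph{straddles} $y$ if $Y_0<y<Y_1$. This is equivalent to
\begin{equation}\label{eq:straddle}
G_1(y)<E_1(U_1)\quad\text{and}\quad G_0(y)>U_0-E_0(U_0).
\end{equation}

\begin{lemma}\label{lem:ranks}
Suppose \ref{A1} holds, and fix a rank design.
\begin{enumerate}
\item The resulting distribution is compatible.
\item If $E_0(u)=E_1(u)=E(u)$, a stayer of rank $u$ benefits if and only if $u\in\B$.
\item Suppose that, for all $x$ and $y$, the movers with $X=x$ who straddle $y$ have mass at most $K_x$. Then in some compatible distribution $\Prob(Y_1>Y_0)$ is at most $K_0+K_1$ plus the mass of stayers who benefit in the design.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:ranks}]
1. Given $X=1$, $E_1(U_1)$ is uniform on $[0,p_1]$. Given $X=0$, $U_0-E_0(U_0)$ is uniform on $[0,p_0]$. Thus the data are reproduced. Each $Y_x$ is a strictly increasing function of $U_x$, because $G_x$ is continuous. Hence \ref{A2} holds.

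2. If $u\in\B$, then \eqref{eq:straddle} holds at $y=u$. Conversely, suppose it holds at some $y$. If $y\ge u$, the first inequality gives $G_1(u)<E(u)$. If $y\le u$, the second gives $G_0(u)>u-E(u)$, which is the same statement.

3. Given continuous cdfs $\Phi_1,\Phi_0$, let $g=\sup(\Phi_0-\Phi_1)$. Couple them so that the rank of $Y_0$ is the rank of $Y_1$ plus $g$, modulo 1. Almost surely, only the fraction $g$ of units that wrap around can have $Y_1>Y_0$. Apply this classical coupling separately to the movers in each treatment group. In group $x$, the mass of the group times $g$ is at most $K_x$. The joint laws of $(Y_1,X,\text{type})$ and of $(Y_0,X,\text{type})$ do not change, so the distribution remains compatible.
\end{proof}

For the next two lemmas fix any compatible distribution, with marginal cdfs $F_1$ and $F_0$. These are continuous. Enlarge the probability space so that each unit is labeled a stayer or a mover according to the mixture in \ref{A2}. Let
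\[
K_x=\Prob(\text{mover},X=x,Y_1>Y_0),\qquad\B'=\bigcup_y\big(F_1(y),F_0(y)\big),
\]
where an interval with reversed endpoints is empty. Stayers with rank in $\B'$ benefit, so
\begin{equation}\label{eq:total}
\Prob(Y_1>Y_0)\ge s|\B'|+K_0+K_1 .
\end{equation}

\begin{lemma}\label{lem:basic}
We have $F_1\le\overline F_1$, $F_0\ge\underline F_0$ and $K_0+K_1\ge tM$. Every $y\in\B$ satisfies $F_1(y)<y<F_0(y)$, so $\B\subseteq\B'$. For all $y$,
\begin{equation}\label{eq:K0}
K_0\ge y-F_1(y)-s\big(F_0(y)-F_1(y)\big)_+ .
\end{equation}
If $\delta>0$ and $h=(K_0+K_1)/t$, then $K_x\ge S_x-sh$ and $h\ge\uh$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:basic}]
By \ref{A2}, $\Prob(F_x(Y_x)\le u,X=1)\ge E(u)$. So $G_1\ge E(F_1)$ and $G_0\le F_0-E(F_0)$. This gives the cdf bounds and the claim about $\B$. Movers with $Y_0\le y<Y_1$ have mass at least $t(F_0(y)-F_1(y))$. Hence
\begin{equation}\label{eq:mak}
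K_0+K_1\ge t\max_y\big(F_0(y)-F_1(y)\big)\ge tM .
\end{equation}
Next,
\[
\Prob(X=0,Y_0\le y<Y_1)\ge G_0(y)-\big(F_1(y)-G_1(y)\big)=y-F_1(y),
\]
while stayers with $Y_0\le y<Y_1$ have mass $s(F_0(y)-F_1(y))_+$. This proves \eqref{eq:K0}.

Let $\delta>0$. By \eqref{eq:K0}, \eqref{eq:mak} and symmetry, $K_x\ge S_x-sh$. Adding these gives $(2-t)h\ge S_0+S_1$. In view of \eqref{eq:M}, it remains to show that
\begin{equation}\label{eq:two}
th\ge\{y+td_1(y)\}+\{td_0(y')-y'\}\quad\text{for all }y,y'.
\end{equation}
Let $y\le y'$. Movers with $Y_1>y$ and $Y_0\le y'$ have mass at least $t(F_0(y')-F_1(y))\ge t(d_0(y')+d_1(y))$. Those who do not benefit have $y<Y_1\le Y_0\le y'$. Their observed outcome lies in $(y,y']$, so their mass is at most $y'-y$. This gives \eqref{eq:two}.

If $y'<y$, then \eqref{eq:id1} gives
\[
y-y'=a_0\{d_0(y)-d_0(y')\}+a_1\{d_1(y')-d_1(y)\}.
\]
Both differences are nonnegative and $a_0+a_1<t$, so one of them is at least $(y-y')/t$. We can therefore replace $y'$ by $y$, or $y$ by $y'$, without lowering the right side of \eqref{eq:two}. This returns us to the first case.
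\end{proof}

The following lemma shows that, beyond a limited amount, a saving on movers is paid for by extra stayers who benefit.

\begin{lemma}\label{lem:key}
Let $\delta>0$ and $v\in[0,1]\setminus\B'$. Let $\rho=\sup(\B\cap[0,v])$, with $\sup\emptyset=0$. For every $y\le v$,
\[
K_0+s|\B'\cap(\rho,v)|\ge\frac{(t-a_1)\psi_0(y)-s\gamma(\rho-\kappa)_+}{1-a_1}.
\]
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:key}]
We may assume $\psi_0(y)>0$. Then $y\in\B$, $y<\rho$, and $\rho$ is a boundary point of $\B$. So $G_1(\rho)=E(\rho)$, which gives $\underline F_0(\rho)=\rho$ and $G_0(\rho)=(1-a_1)\rho-\gamma(\rho-\kappa)_+$.

Put $\varepsilon=F_0(\rho)-\rho\ge0$, and take $y_n\uparrow\rho$ in $\B$. Then $F_1(y_n)<\rho$ and $F_0(y_n)\to\rho+\varepsilon$, so $[\rho,\rho+\varepsilon)\subseteq\B'$. Since $v\notin\B'$, it follows that $\varepsilon\le|\B'\cap(\rho,v)|$.

Because $\Prob(X=0\mid Y_0)\le1-a_1$,
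\[
F_0(y)\le F_0(\rho)-\frac{G_0(\rho)-G_0(y)}{1-a_1}=\varepsilon+\frac{G_0(y)+\gamma(\rho-\kappa)_+}{1-a_1}.
\]
As $y\in\B$, \eqref{eq:K0} reads $K_0\ge y-tF_1(y)-sF_0(y)$. Substitute the last display and $F_1\le G_1/a_1$. The result follows, since by \eqref{eq:id2}
\[
y-\frac{tG_1(y)}{a_1}-\frac{sG_0(y)}{1-a_1}=\psi_0(y)-\frac{s\psi_0(y)}{1-a_1}=\frac{(t-a_1)\psi_0(y)}{1-a_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:below}]
Lemma \ref{lem:basic} and \eqref{eq:total} give $L^*\ge\LMP$.

Let $\delta\le0$ and $q=(t-a_0)_+$. Then $q\le\min\{t,a_1\}$, and $E'(u)-q\in[0,s]$ for $u\ne\kappa$. Treat a mass $q$ of movers independently of their ranks, and give treated stayers density $E'(u)-q$. Then $E_0=E_1=E$, whatever the copula of the movers. Let movers have $U_0=U_1+M$ modulo 1. For a mover who does not wrap around, \eqref{eq:straddle} would imply $\overline F_1(y)<U_1$ and $\underline F_0(y)>U_1+M$, which is impossible. By lemma \ref{lem:ranks}, the design is compatible and has $\Prob(Y_1>Y_0)\le s|\B|+tM$.
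\end{proof}

Theorem \ref{thm:above} needs two more lemmas. In both, $\delta>0$, $J$ is admissible, and $k_x=k_x(J)$.

\begin{lemma}\label{lem:elim}
Let $h\ge\uh$. Then $h\ge h(J)$ if and only if
\begin{equation}\label{eq:budget}
\max\{S_0-sh,k_0\}+\max\{S_1-sh,k_1\}\le th .
\end{equation}
In that case there are numbers $K_0,K_1$ with
\begin{equation}\label{eq:K}
K_0+K_1=th,\qquad K_x\ge\max\{a_xh,\ S_x-sh,\ k_x\}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:elim}]
Expanding \eqref{eq:budget} into four inequalities gives the first claim. Since $S_0\le(1-a_1)h$, each of $a_0h$, $S_0-sh$ and $k_0$ is at most $th-a_1h$. The symmetric statement also holds. So \eqref{eq:budget} remains true when $a_0h$ and $a_1h$ are included in the respective maxima.
\end{proof}

\begin{lemma}\label{lem:construct}
Let $h\ge\uh$, and let $K_0,K_1$ satisfy \eqref{eq:K}. Then some compatible distribution has $\Prob(Y_1>Y_0)\le s|\B\cup J|+th$.
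\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:construct}]
We build a rank design in which each unit has both ranks in the same one of the blocks $[0,u_-]$, $\bar J=[u_-,u_+]$ and $[u_+,1]$.

\medskip\noindent\emph{Step 1: the outer blocks.} In these blocks let $U_0=U_1$ for everyone. In the lower block no stayer is treated, and treated movers have density $a_1$. In the upper block all stayers are treated, and treated movers have density $t-a_0$. The middle block will have treated mass $E(u_+)-E(u_-)$. Then $E_0=E_1=E$ outside $J$, so the stayers who benefit have mass at most $s|\B\cup J|$.

Let $u\in\{u_-,u_+\}$. Since $G_1(u)\ge E(u)$, $U_1\le u$ implies $Y_1\le u$, and $U_0\ge u$ implies $Y_0\ge u$. Thus a unit can straddle only points in the interior of its own block. In the lower block, by \eqref{eq:straddle} and \eqref{eq:id2}, the ranks that straddle $y$ form an interval of length at most $\psi_0(y)_+/(1-a_1)$. The treated movers among them have mass at most $a_1h\le K_1$, and the untreated movers at most $k_0\le K_0$. The upper block is symmetric. By part 3 of lemma \ref{lem:ranks}, it remains to obtain the same bounds in the middle block for $y\in\bar J$.

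\medskip\noindent\emph{Step 2: a family of designs for the middle block.} Measure ranks from $\kappa$. The block becomes $[-\ell_1,\ell_0]$, where $\ell_1=\kappa-u_-$ and $\ell_0=u_+-\kappa$. Choose $n_x\in[0,\ell_x]$ and $\sigma\in[-n_1,n_0]$, and set
\[
\eta=n_0+n_1,\qquad\omega_0=a_0\eta+\delta n_1-s\sigma,\qquad\omega_1=a_1\eta+\delta n_0+s\sigma .
\]
Then $\omega_0+\omega_1=t\eta$. We require
\begin{equation}\label{eq:omega}
a_x\eta\le\omega_x\le K_x,\qquad x\in\{0,1\}.
\end{equation}
Write $u=U_1-\kappa$. Treat a stayer exactly when $u>\sigma$. Give movers $U_0=U_1+\eta$, wrapping around within the block when $u>\ell_0-\eta$. Let treated movers have density
\[
a_1\ \text{ for }u<-n_1,\qquad t-a_0\ \text{ for }-n_1<u<\ell_0-\eta,\qquad\omega_1/\eta\ \text{ for }u>\ell_0-\eta .
\]
These values lie in $[a_1,t-a_0]$, and stayers add either $0$ or $s$. Hence $\Prob(X=1\mid U_x)\in[a_1,1-a_0]$ for both $x$. The treated mass is
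\[
a_1(\ell_1-n_1)+(t-a_0)(\ell_0-n_0)+\omega_1+s(\ell_0-\sigma)=a_1\ell_1+(1-a_0)\ell_0,
\]
as step 1 requires. Movers with $X=x$ who wrap around have mass $\omega_x\le K_x$. It therefore suffices that almost no other mover straddles a point of $\bar J$.

\medskip\noindent\emph{Step 3: movers who do not wrap around.} For such a mover define $\zeta_1,\zeta_0$ by
\[
E_1(U_1)=a_1(\kappa-\zeta_1),\qquad U_0-E_0(U_0)=(1-a_1)\kappa+a_0\zeta_0 .
\]
By \eqref{eq:id1} and \eqref{eq:straddle}, the mover straddles $y$ exactly when $d_1(y)>\zeta_1$ and $d_0(y)>\zeta_0$.

The sum $E_1(U_1)+U_0-E_0(U_0)$ counts five groups:
\begin{itemize}
\item the lower block, of mass $\kappa-\ell_1$;
\item movers below $u$ in the middle block, of mass $t(u+\ell_1)$;
\item untreated movers who wrap around, of mass $\omega_0$;
\item treated stayers below $u$ in the middle block, of mass $s(u-\sigma)_+$;
\item untreated stayers below $u+\eta$ in the middle block, of mass $s(\min\{u+\eta,\sigma\}+\ell_1)$.
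\end{itemize}
Therefore
\[
a_0\zeta_0-a_1\zeta_1=tu+\omega_0+s\operatorname{median}\{u,\sigma,u+\eta\}.
\]
If $u<-n_1$, the treated density is $a_1$ at all ranks below $U_1$, so $\zeta_1=-u$. If $u>-n_1$, the untreated density is $a_0$ at all ranks above $U_0$, so $\zeta_0=u+\eta$. This leaves four possibilities:
\[
\begin{array}{ll}
u<-n_1,\ u+\eta\le\sigma: & a_0\zeta_0+(1-a_1)\zeta_1=\omega_0+s\eta,\\[2pt]
u<-n_1,\ u+\eta>\sigma: & a_0\zeta_0+(t-a_1)\zeta_1=a_0\eta+\delta n_1,\\[2pt]
u>-n_1,\ u<\sigma: & a_1\zeta_1+(t-a_0)\zeta_0=a_1\eta+\delta n_0,\\[2pt]
u>-n_1,\ u\ge\sigma: & a_1\zeta_1+(1-a_0)\zeta_0=\omega_1+s\eta .
\end{array}
\]
All coefficients on the left are positive. So the mover does not straddle $y$ if the same linear form, evaluated at $(d_0(y),d_1(y))$, is at most the right side. The first two rows occur only if $n_1<\ell_1$, and the second only if $\sigma<n_0$. The last two rows are symmetric. Let
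\[
N_0=\max_{\bar J}\{a_0d_0+(t-a_1)d_1\},\qquad N_1=\max_{\bar J}\{a_1d_1+(t-a_0)d_0\}.
\]
By \eqref{eq:id2}, the following two conditions suffice.
\begin{itemize}
\item[(C0)] If $n_1<\ell_1$, then $\max_{\bar J}\psi_0\le\omega_0+s\eta$, and either $\sigma=n_0$ or $N_0\le a_0\eta+\delta n_1$.
\item[(C1)] If $n_0<\ell_0$, then $\max_{\bar J}\psi_1\le\omega_1+s\eta$, and either $\sigma=-n_1$ or $N_1\le a_1\eta+\delta n_0$.
\end{itemize}

\noindent\emph{Step 4: choosing the parameters.} Let
\[
h_0=\frac{K_0+\gamma\ell_0}{t-a_1},\qquad h_1=\frac{K_1+\gamma\ell_1}{t-a_0},\qquad\eta=\min\{\ell_0+\ell_1,\ h_0,\ h_1,\ h\}.
\]
The inequality $K_x\ge k_x$ implies $\max_{\bar J}\psi_x\le K_x+sh_x$. We verify \eqref{eq:omega}, (C0) and (C1) in each case.

\emph{Case $\eta=\ell_0+\ell_1$.} Take $n_x=\ell_x$, so that (C0) and (C1) are vacuous. We need a value of $s\sigma$ that lies in each of
\[
[-s\ell_1,\ s\ell_0],\qquad[-\delta\ell_0,\ \delta\ell_1],\qquad[a_0\eta+\delta\ell_1-K_0,\ K_1-a_1\eta-\delta\ell_0].
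\]
The first two intervals contain 0. The third is nonempty because $\eta\le h$. Its left endpoint is at most $\delta\ell_1$ because $K_0\ge a_0\eta$, and at most $s\ell_0$ because $\eta\le h_0$. Its right endpoint is handled by symmetry. Every left endpoint is thus at most every right endpoint, so the intervals intersect.

\emph{Case $\eta=h_0$.} Take $n_0=\sigma=\ell_0$ and $n_1=\eta-\ell_0\le\ell_1$. Then $\omega_0=(t-a_1)\eta-\gamma\ell_0=K_0\ge a_0\eta$. This inequality says $\delta n_1\ge s\ell_0$, so $n_1\ge0$. Also $\omega_1=a_1\eta+\gamma\ell_0=t\eta-K_0\le K_1$. Condition (C1) is vacuous. Condition (C0) holds because $\sigma=n_0$ and $\max_{\bar J}\psi_0\le K_0+sh_0$. The case $\eta=h_1$ is symmetric.

\emph{Case $\eta=h$.} Put $b_x=K_x-a_xh\ge0$, so that $b_0+b_1=\delta h$. Define
\[
\underline n_1=\max\Big\{\frac{b_0}\gamma,\ \frac{N_0-a_0h}\delta\Big\},\qquad
\underline n_0=\max\Big\{\frac{b_1}\gamma,\ \frac{N_1-a_1h}\delta\Big\}.
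\]
By \eqref{eq:id1}, $N_0+N_1\le D\le th$. In particular $d_0+d_1\le h$ on $\bar J$. The function maximized in $N_0$ equals
\[
a_0(d_0+d_1)+\delta d_1=\frac\delta\gamma\psi_0+\frac s\gamma a_0(d_0+d_1).
\]
On $\bar J$ we have $d_1\le\ell_1$, since $G_1(u_-)\ge a_1u_-$. We also have $\psi_0\le K_0+sh$. The two sides of the display therefore give
\begin{equation}\label{eq:N}
\frac{N_0-a_0h}\delta\le\min\Big\{\ell_1,\ \frac{b_0+sh}\gamma\Big\}.
\end{equation}
The inequality $h\le h_1$ is equivalent to $b_0\le\gamma\ell_1$. Hence $\underline n_1\le\ell_1$, and symmetrically $\underline n_0\le\ell_0$.

Next, $\underline n_0+\underline n_1\le h$. Indeed, the two first entries sum to $\delta h/\gamma\le h$. The two second entries sum to at most $h$ because $N_0+N_1\le th$. By \eqref{eq:N} and symmetry, each mixed sum is at most $(b_0+b_1+sh)/\gamma=h$.

Since $h\le\ell_0+\ell_1$, we can choose $n_x\in[\underline n_x,\ell_x]$ with $n_0+n_1=h$. The number $\delta n_1-b_0=b_1-\delta n_0$ lies in $[-sn_1,sn_0]$, because $b_0\le\gamma n_1$ and $b_1\le\gamma n_0$. So it equals $s\sigma$ for some $\sigma\in[-n_1,n_0]$. With this choice $\omega_x=K_x$, and \eqref{eq:omega}, (C0) and (C1) hold.
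\end{proof}

\begin{proof}[Proof of theorem \ref{thm:above}]
The admissible pairs $(u_-,u_+)$ form a compact set containing the pair $(0,1)$. The objective is continuous, so the minimum exists. By lemmas \ref{lem:elim} and \ref{lem:construct}, some compatible distribution has $\Prob(Y_1>Y_0)$ no larger than this minimum.

Conversely, fix a compatible distribution, with $K_x$ and $\B'$ as in \eqref{eq:total}. We will find an admissible $J$ and numbers $K_x'\ge\max\{K_x,k_x(J)\}$ such that
\begin{equation}\label{eq:transfer}
s|\B'|+K_0+K_1=s|\B\cup J|+K_0'+K_1' .
\end{equation}
This is enough. By lemma \ref{lem:basic}, $h'=(K_0'+K_1')/t$ satisfies $h'\ge\uh$ and $K_x'\ge S_x-sh'$. Lemma \ref{lem:elim} then gives $h'\ge h(J)$, and \eqref{eq:total} completes the proof.

Let $\mathcal E=\B'\setminus\B$. Let $v_-\le\kappa\le v_+$ be the nearest points to $\kappa$, on each side, that are not in $\B'$. Put
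\[
\rho_+=\sup(\B\cap[0,v_+]),\qquad\rho_-=\inf(\B\cap[v_-,1]),
\]
with $\sup\emptyset=0$ and $\inf\emptyset=1$. Neither point is in $\B$.

Suppose $\rho_-\le\kappa\le\rho_+$. Then $J=(\rho_-,\rho_+)$ is admissible and contained in $\B'$. Let
\[
K_0'=K_0+s\big|\mathcal E\cap\big((0,v_-)\cup(\rho_+,v_+)\big)\big|,\qquad
K_1'=K_1+s\big|\mathcal E\cap\big((v_-,\rho_-)\cup(v_+,1)\big)\big| .
\]
Then \eqref{eq:transfer} holds. Lemma \ref{lem:key} at $v=v_-$ shows that $K_0'$ is at least the first term in $k_0(J)$, because $\psi_0\le0$ on $[v_-,\rho_-]$. At $v=v_+$ it shows that $K_0'$ is at least the second term. By symmetry, $K_1'\ge k_1(J)$.

Suppose instead that $\rho_+<\kappa$. Then $[\kappa,v_+]$ does not meet $\B$, so the empty interval $J$ is admissible. Let
\[
K_0'=K_0+s|\mathcal E\cap(0,v_+)|,\qquad K_1'=K_1+s|\mathcal E\cap(v_+,1)| .
\]
Again \eqref{eq:transfer} holds. Lemma \ref{lem:key} at $v=v_+$ gives $K_0'\ge k_0(J)$. Apply its symmetric version at the same point. The term in $\gamma$ vanishes because $v_+\ge\kappa$, so $K_1'\ge(t-a_0)\max_{y\ge v_+}\psi_1(y)/(1-a_0)$. This equals $k_1(J)$, since $\psi_1\le0$ on $[\kappa,v_+]$. The remaining case, $\rho_->\kappa$, is symmetric.
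\end{proof}

\begin{proof}[Proof of corollary \ref{cor:simple}]
Since $D\ge t\max(d_0+d_1)$, \eqref{eq:M} gives $M\le\uh$. With theorem \ref{thm:above}, this proves the first two inequalities. From now on let $h=\uh$, which is at most 1 by lemma \ref{lem:basic}. Let $J$ be the component of $\B$ containing $\kappa$, or the empty interval if $\kappa\notin\B$. Then $\B\cup J=\B$.

Put $\lambda=1-\max\{a_0,a_1\}>s$ and $r_x=(1-a_{1-x})h-S_x\ge0$. The last term of \eqref{eq:uh} gives $r_0+r_1\ge\delta h$. Both $S_x-sh$ and $k_x$ are at most $(t-a_{1-x})h-(1-s/\lambda)r_x$. These two upper bounds sum to at most $th+s\delta h/\lambda$. So \eqref{eq:budget} holds at $h+s\delta/(t\lambda)$, which proves the third inequality. Under $c$-dependence, $s+\delta=2c$, so $s\delta\le c^2$.

Now let $\B$ be an interval. We check \eqref{eq:budget} at $h$. It follows from \eqref{eq:uh} if $k_x\le(S_x-sh)_+$ for both $x$. Otherwise assume, by symmetry, that $k_0>(S_0-sh)_+$. Then either $J=\B$, or $J$ is empty and $\B\subseteq[0,\kappa]$. In both cases, with $\ell_0=u_+-\kappa$,
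\[
k_0=\frac{(t-a_1)S_0-s\gamma\ell_0}{1-a_1}\qquad\text{and}\qquad d_0\le\ell_0\ \text{ on }\B .
\]
The inequality $k_0>S_0-sh$ now gives $S_0+\gamma\ell_0<(1-a_1)h$. By \eqref{eq:id2}, $(1-a_1)\psi_1=a_1\psi_0+\gamma d_0$, so $(1-a_1)S_1\le a_1S_0+\gamma\ell_0$. Therefore
\[
k_0+S_1\le\frac{t(S_0+\gamma\ell_0)}{1-a_1}<th .
\]
Since $k_1\le S_1$, \eqref{eq:budget} holds.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:gap}]
1. By theorem \ref{thm:below} we may assume $\delta>0$. Use the design of the lower block in lemma \ref{lem:construct} on $[0,1/2]$, and that of the upper block on $[1/2,1]$. Then $E_0=E_1=E$, and the ranks that straddle any $y$ form an interval of length at most $M$. Movers with $X=x$ have density $a_x$ on one half of $[0,1]$ and $a_x+\delta$ on the other. So part 3 of lemma \ref{lem:ranks} applies with $K_x=a_xM+\delta\min\{M,1/2\}$. These sum to $tM+\delta\min\{M,1-M\}$.

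2. Any continuous nondecreasing path of $(\overline F_1,\underline F_0)$ from $(0,0)$ to $(1,1)$ defines data satisfying \ref{A1}, through $G_1=E(\overline F_1)$ and $G_0=\underline F_0-E(\underline F_0)$. Let $n=\min\{m,1-m\}$ and $\alpha=(1-m-n)/2$. Take the polygonal path through
\[
(0,0),\ \ (\alpha,\alpha),\ \ (\alpha,\alpha+m),\ \ (\alpha+n,\alpha+m),\ \ (\alpha+n,1-\alpha),\ \ (1-\alpha,1-\alpha),\ \ (1,1).
\]
Then $M=m$. If $\delta\le0$ the gap is zero for all data, so let $\delta>0$. Let $y$ and $y'$ correspond to the third and fifth points. Since $\alpha+n\le1/2\le\alpha+m$, we have $y'-y=(a_0+a_1)n$ and $d_1(y)+d_0(y')=m+n$. Hence
\[
L^*-\LMP\ge D-tM\ge t(m+n)-(a_0+a_1)n-tm=\delta n .
\]
For the last claim, replace $G_x(y)$ by $(1-\varepsilon)G_x(y)+\varepsilon p_xy$. Both $D$ and $M$ are continuous in $\varepsilon$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:BF}]
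Theorem \ref{thm:below} gives $\mathrm{BF}^*\ge\mathrm{BF}^{\mathrm{MP}}$. The compatible set grows with $t$, so $L^*$ is nonincreasing in $t$. If $\mathrm{BF}^{\mathrm{MP}}<1-2c$, then $L^*=\LMP<\pi$ for $t\in(\mathrm{BF}^{\mathrm{MP}},1-2c]$. Hence $L^*<\pi$ for all $t>\mathrm{BF}^{\mathrm{MP}}$. Otherwise both frontiers lie in $[1-2c,1]$.
\end{proof}

\subsection*{Proofs for section \ref{sec:examples}}

In both examples $a_0=a_1=a=1/2-c$, and the normalized data are invariant under the symmetry above.

\begin{proof}[Proof of proposition \ref{prop:quarters}]
1. The law of $Y_x$ has the same null sets as that of $Y\mid X=x$. So $Y_1\ge1/4$ and $Y_0\le3/4$ almost surely. Units with $Y<1/4$ are untreated, and units with $Y>3/4$ are treated. All of them benefit.

2. On $[0,1/2]$ we have $G_1(u)=\theta(u-1/4)_+$ and $E(u)=au$. Solving $G_1<E$ and using symmetry gives $|\B|=\theta/\max\{\theta,2\theta-1+2c\}$. Evaluating the piecewise linear functions at the quartiles gives $S_0=S_1=1/4$ and $\max(d_0+d_1)=1-1/(4a)$. The latter is at most $1/(4(1-a))$. So $M=1/(2+4c)$ by \eqref{eq:M}.

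3. Here $\B=(0,1)$. Since $t>2a$, the maxima in $D$ occur at $1/4$ and $3/4$, so $D=t-1/2$. The largest term in \eqref{eq:uh} is $1/(4-2t)$, because $2-t<1+2c$ and $1/t+1/(2-t)\ge2$. Corollary \ref{cor:simple} gives
\[
L^*=s+\frac t{4-2t}=s+\frac12-\frac s{1+s}.
\]
At the worst-case marginals, \eqref{eq:K0} with $y=1/4$ gives $K_0\ge1/4-s/(2+4c)$. By symmetry the same holds for $K_1$. Then $\Prob(Y_1>Y_0)\ge s+1/2-s/(1+2c)$, which exceeds $L^*$ when $0<s<2c$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:normal}]
By theorem \ref{thm:below} and corollary \ref{cor:simple}, it suffices to show that $\uh>M$ when $t>2a$. After normalization, $G_1'$ is continuous and increases strictly from 0 to 1. Hence $S_0=S_1>0$, and
\[
\frac{S_0+S_1}{2-t}>\frac{2S_0}{1+2c}=\frac{S_0}{1-a}.
\]
The two functions maximized in $D$ are strictly concave. Their maximizers solve $G_1'=a/t<1/2$ and $G_1'=1-a/t>1/2$, so they differ. Thus $D/t>\max(d_0+d_1)$. Every term of \eqref{eq:M} is therefore smaller than $\uh$.
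\end{proof}

\end{document}
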